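# RADIAL PENALTIES, ALTERNATING DIRECTIONS AND NONQUADRATIC AUGMENTED LAGRANGIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The method of multipliers admits many nonquadratic penalties, but the convergence theory of its alternating direction version (ADMM) relies on the quadratic one. We prove that the unmodified ADMM converges for a family of nonquadratic penalties, from every starting point, on every finite-dimensional convex problem with a nonempty bounded set of saddle points. The family depends neither on the problem nor on the dimension. Its members are radial, $\nabla\psi(r)=\rho(\|r\|)r$, where $\rho$ is smooth and bounded, varies slowly enough on a logarithmic scale, and never falls by more than a fixed factor smaller than $2$. We also prove that the factor $2$ is sharp, and that radial symmetry, up to a linear change of variables, is necessary among even analytic penalties with positive definite Hessian at the origin. In particular, for each $1<p<2$, the ADMM with penalty $\|r\|^p/p$ cycles on a polyhedral problem in $\mathbb R^3$.*

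**Keywords:** Augmented Lagrangians, alternating direction method of multipliers, nonquadratic penalties, convex programming.

## 1. INTRODUCTION

Applying a proximal point method with regularization $\phi(\lambda-\lambda_k)$ to the dual of a convex program gives a method of multipliers with penalty $\psi=\phi^*$. Humes and Silva [9] analyzed it for general strictly convex $\phi$. Unlike those of the earlier class in [2], their penalties need not be separable or superlinear. Rates and extensions to monotone operators appear in [10, 13].

Augmented Lagrangians are now very often minimized one block at a time, by the ADMM [5]. The survey of Boyd, Parikh, Chu, Peleato and Eckstein ([3], Sect. 3) records that no convergence proof was known for the ADMM with a nonquadratic penalty. The later positive results that we know of change the method or restrict the problem. The method of [15] uses a Bregman penalty but keeps a linear multiplier update, and the framework of [4] adds a projection. The Bregman Douglas–Rachford method of [12] is analyzed under additional hypotheses, and it can cycle [16].

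We show that the unmodified ADMM does converge for some nonquadratic penalties, and we find them in the nonseparable part of the class of [9]. Call $\psi$ *radial*, with *stiffness* $\rho$, if $\nabla\psi(r)=\rho(\|r\|)r$.

- If $\rho$ is smooth, bounded and sufficiently slowly varying, and $\sup_{t\le s}\rho(t)/\rho(s)<2$, the ADMM converges whenever the set of saddle points is nonempty and bounded (Theorem 1).
- An even analytic penalty with positive definite Hessian at $0$ produces a cycle unless it is radial for the inner product given by that Hessian (Theorem 2).
- In dimension at least three, under mild regularity and growth conditions, a radial penalty with $\sup_{t\le s}\rho(t)/\rho(s)>2$ produces a cycle (Theorem 3).

With a radial penalty, the two subproblems see different effective penalty parameters, whose changes are not known in advance to be summable as in [7]. Nor can the classical proof simply be perturbed. Its decrease is quadratic in the residual, while the error is the product of the residual and the distance to a solution. We construct instead an energy that depends on averaged residuals.

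Section 2 states the method and derives Theorem 1 from an energy estimate, which Section 3 proves. Section 4 contains the two necessity theorems, and Section 5 discusses the limits of the results.

## 2. ALTERNATING DIRECTIONS AND RADIAL PENALTIES

Consider the problem
$$\min\ f(x)+g(z)\quad\text{s.t.}\quad x-z=0. \tag{P}$$

**ASSUMPTION 1:** *The functions $f,g:\mathbb R^n\to(-\infty,\infty]$ are proper, convex and lower semicontinuous.*

We identify the saddle points with the elements of
$$Z=\{(z,\lambda)\mid -\lambda\in\partial f(z),\ \lambda\in\partial g(z)\}.$$
A *penalty* is a differentiable strictly convex function $\psi:\mathbb R^n\to\mathbb R$ with $\psi(0)=0$ and $\nabla\psi(0)=0$.

**Alternating direction method with penalty $\psi$ ($\psi$-ADMM)**

1. *Choose $z_0,\lambda_0\in\mathbb R^n$.*
2. *For $k\ge1$, compute*
$$\begin{aligned}
x_k&=\operatorname*{argmin}_x\{f(x)+\langle\lambda_{k-1},x\rangle+\psi(x-z_{k-1})\},\\
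z_k&=\operatorname*{argmin}_z\{g(z)-\langle\lambda_{k-1},z\rangle+\psi(x_k-z)\},\\
\lambda_k&=\lambda_{k-1}+\nabla\psi(x_k-z_k).
\end{aligned}$$

For a general constraint $Ax=Bz+c$ with solvable subproblems, the vectors $Ax_k$ and $Bz_k+c$ obey this recursion, with $f$ and $g$ replaced by the closures of their image functions.

**ASSUMPTION 2:** *We have $\psi(r)=\int_0^{\|r\|}\rho(t)t\,dt$, where $\rho\in C^2([0,\infty))$ is positive and, for constants $\kappa\in[1,2)$, $M\ge1$ and $\varepsilon\in(0,1/2]$,*
$$\rho(s)/M\le\rho(t)\le\kappa\rho(s)\quad(0\le t\le s),\qquad t|\rho'(t)|+t^2|\rho''(t)|\le\varepsilon\rho(t)\quad(t\ge0).$$

Such a $\psi$ is strongly convex, so the method is well defined. Multiplying $f,g,\psi,\lambda_0$ by a constant, we take $\rho(0)=1$ in Sections 2 and 3. Then $1/2\le\rho\le M$.

Write $\Delta X_k=X_k-X_{k-1}$ for any sequence, and put
$$d_k=\Delta z_k,\quad r_k=x_k-z_k,\quad a_k=d_k+r_k,\quad \alpha_k=\rho(\|a_k\|),\quad\beta_k=\rho(\|r_k\|).$$
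With $\mu_k=\lambda_{k-1}+\nabla\psi(a_k)$, the iteration is equivalent to
$$-\mu_k\in\partial f(x_k),\qquad\lambda_k\in\partial g(z_k),\qquad\Delta\lambda_k=\nabla\psi(r_k). \tag{1}$$
The dual residual is $w_k=\mu_k-\lambda_k=\alpha_kd_k+(\alpha_k-\beta_k)r_k$. We shift the index so that (1) holds for all $k\ge-1$. Monotonicity of $\partial g$ then gives
$$\langle d_k,r_k\rangle\ge0,\qquad \|d_k\|^2+\|r_k\|^2\le\|a_k\|^2\qquad(k\ge0). \tag{2}$$

The main estimate is the following. It is proved in Section 3.

**PROPOSITION 1:** *There is $\varepsilon_0\in(0,1/2]$, depending only on $\kappa$ and $M$, with this property. Under Assumptions 1 and 2 with $\varepsilon\le\varepsilon_0$, the sequences $d_k$ and $r_k$ are bounded, and*
$$\sum_k\big(\|\Delta d_k\|^2+\|\Delta r_k\|^2+\langle d_k,r_k\rangle\big)<\infty.$$

**THEOREM 1:** *Let Assumptions 1 and 2 hold with $\varepsilon\le\varepsilon_0(\kappa,M)$. If $Z$ is nonempty and bounded then, from every starting point, $(z_k,\lambda_k)$ converges to a point of $Z$ and $x_k-z_k\to0$. If $Z$ is only nonempty, the same conclusion holds unless $\|(z_k,\lambda_k)\|\to\infty$.*

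*Proof:* Given $(z^*,\lambda^*)\in Z$, replacing $f$ and $g$ by $f(\cdot+z^*)+\langle\lambda^*,\cdot\rangle$ and $g(\cdot+z^*)-\langle\lambda^*,\cdot\rangle$ translates the iterates. So any chosen saddle point can be placed at the origin, with $f(0)=g(0)=0$. Then $f,g,f^*,g^*$ are nonnegative. Set
$$p_k=f(x_k)+g(z_k),\qquad q_k=f^*(-\mu_k)+g^*(\lambda_k),\qquad V_k=\|z_k\|^2+\|\lambda_k\|^2.$$
By (1),
$$0\le p_k+q_k=-\langle z_k,w_k\rangle-\langle r_k,\lambda_k\rangle-\langle r_k,w_k\rangle. \tag{3}$$
Below, $K$ and $c$ are positive constants independent of $k$.

*1. Accumulation points lie in $Z$.* Suppose $(z_k,\lambda_k,d_k,r_k)\to(z,\lambda,d,r)$ along a subsequence. By Proposition 1, $\langle d,r\rangle=0$ and, for each fixed $l$, along the same subsequence,
$$(z_{k+l},\lambda_{k+l},d_{k+l},r_{k+l})\to(z+ld,\ \lambda+l\nabla\psi(r),\ d,\ r).$$
Pass to the limit in (3) at index $k+l$, divide by $l$, and let $l\to\infty$. This gives $\rho(\|d+r\|)\|d\|^2+\rho(\|r\|)\|r\|^2\le0$. Hence $d=r=0$, and (1) gives $(z,\lambda)\in Z$.

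*2. An accumulation point is the limit.* Place it at the origin. Since $|\rho(t)-1|\le Kt$, both $w_k-d_k$ and $\Delta\lambda_k-r_k$ have norm at most $K\|a_k\|^2$. Thus (3) yields
$$V_k-V_{k-1}+\|a_k\|^2\le K\|a_k\|^2\big(\sqrt{V_k}+\|a_k\|\big).$$
We have $\langle z_{k-1}+a_k,\lambda_{k-1}+\alpha_ka_k\rangle=\langle x_k,\mu_k\rangle\le0\le\langle z_{k-1},\lambda_{k-1}\rangle$. It follows that $\|a_k\|\le3\sqrt{V_{k-1}}$, and so $V_k\le KV_{k-1}$. Therefore $V_k\le V_{k-1}$ whenever $V_{k-1}$ is small. As $\liminf V_k=0$, we obtain $V_k\to0$ and $r_k\to0$.

*3. If $Z$ is bounded, there is an accumulation point.* Suppose $V_k\to\infty$, and write $o_k$ for any quantity that is $o(\sqrt{V_k})$. For all $j$ and $k$, Fenchel's inequality gives
$$q_k\ge-\langle r_j,\lambda_k\rangle-\langle x_j,w_k\rangle-p_j,\qquad p_k\ge-\langle z_k,w_j\rangle-\langle r_k,\mu_j\rangle-q_j.$$
The bounded set $\{(r_j,w_j)\}$ contains a finite $\delta$-net for every $\delta>0$. Hence $q_k\ge-\langle r_k,\lambda_k\rangle+o_k$ and $p_k\ge-\langle z_k,w_k\rangle+o_k$. Comparing with (3),
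$$\langle z_k,w_k\rangle\le-p_k+o_k,\qquad\langle r_k,\lambda_k\rangle\le-q_k+o_k. \tag{4}$$

The closed convex function $(z,r)\mapsto f(z+r)+g(z)+\|r\|$ has a nonempty bounded set of minimizers, so it grows at least linearly. Thus $p_k\ge c\|z_k\|-K$. In the same way, $q_k\ge c\|\lambda_k\|-K$.

For fixed $l$, the subgradient inequality for $g^*$ and (3) give
$$\pm l\beta_k\langle z_k,r_k\rangle+o_k=\langle z_k,\lambda_{k\pm l}-\lambda_k\rangle\le g^*(\lambda_{k\pm l})\le K\sqrt{V_k}+o_k,$$
with $K$ independent of $l$. Hence $\langle z_k,r_k\rangle=o_k$, and $\langle z_k,w_k\rangle=\alpha_k\langle z_k,d_k\rangle+o_k$. Now (4) implies
$$V_k-V_{k-1}\le2\langle z_k,d_k\rangle+2\beta_k\langle\lambda_k,r_k\rangle\le-c\sqrt{V_k}+o_k.$$
The right side is eventually negative, which contradicts $V_k\to\infty$. □

**COROLLARY 1:** *For every $\ell>1/2$ there is a real analytic radial penalty with $\rho(\infty)/\rho(0)=\ell$ for which the conclusions of Theorem 1 hold in all dimensions.*

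*Proof:* Take
$$\rho(t)=\Big(\frac{1+\ell^{1/\nu}t^2}{1+t^2}\Big)^{\nu}.$$
It is monotone, so we can use $\kappa=\max\{1,1/\ell\}$ and $M=\max\{1,\ell\}$. Differentiation gives $t|\rho'|+t^2|\rho''|\le(5\nu+4\nu^2)\rho$. Choose $\nu=\varepsilon_0/6$. □

## 3. AN ENERGY ESTIMATE

For the quadratic penalty, $\|d_k\|^2+\|r_k\|^2$ is nonincreasing [8]. We replace this quantity by a nonlinear energy evaluated on exponential averages. Averaging subgradient inequalities over the past is a form of the multiplier technique of Zames and Falb [17], brought to optimization in [11].

In this section, $C$ denotes positive constants that depend only on $\kappa$ and $M$.

### 3.1. Preliminary results

Assumption 2 implies
$$|\rho(s)-\rho(t)|\le M\varepsilon|\log(s/t)|,\qquad|\rho(s)-\rho(t)|\min\{s,t\}\le M\varepsilon|s-t|. \tag{5}$$

**LEMMA 1:** *For $\xi=(U,R)\in\mathbb R^{2n}$, the equation $s=\|(U/\rho(s),R)\|$ has a unique solution $s(\xi)$. There are a $C^1$ function $E$ and a scalar function $J$ such that:*

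(i) $\|\xi\|^2/C\le E(\xi)\le C\|\xi\|^2$;

(ii) $\nabla E(\xi)=J(\xi)\big(U,\ \rho(s(\xi))\rho(\|R\|)R\big)$;

(iii) $|J(\xi)-1|\le C\varepsilon$ *and* $|J(\xi)-J(\xi')|\,\|\xi\|\le C\varepsilon\|\xi-\xi'\|$.

*Proof:* Put $u=\|U\|^2/2$ and $t=\|R\|$. The equation reads $\rho(s)^2(s^2-t^2)/2=u$, with $s\ge t$. The $s$-derivative of the left side lies between $(1-\varepsilon)\rho^2s$ and $(1+\varepsilon)\rho^2s$, and its second derivative is bounded by $C$. So $s$ exists, is unique, and is comparable to $\|\xi\|$. For $\xi\ne0$, the function $A(u,t)=\rho(s)$ satisfies
$$|A_u|\le C\varepsilon s^{-2},\qquad|A_{uu}|\le C\varepsilon s^{-4}.$$

Solve backwards on $[0,t]$ the equation
$$v'(\tau)=-A(v(\tau),\tau)\rho(\tau)\tau,\qquad v(t)=u,$$
and let $E(\xi)=v(0)$. Since $1/4\le A\rho\le M^2$, the quantity $v(\tau)+\tau^2$ stays comparable to $\|\xi\|^2$. This proves (i).

Differentiating with respect to the data gives
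$$J:=E_u=\exp\int_0^tA_u(v(\tau),\tau)\rho(\tau)\tau\,d\tau,\qquad E_t=JA(u,t)\rho(t)t.$$
With $E(0)=0$ and $J(0)=1$, this proves (ii) and $|J-1|\le C\varepsilon$.

Likewise $|\partial v/\partial u|\le C$ and $|\partial v/\partial t|\le Ct$, so $|J_u|\le C\varepsilon\|\xi\|^{-2}$ and $|J_t|\le C\varepsilon\|\xi\|^{-1}$. These bounds give the last assertion when $\|\xi-\xi'\|\le\|\xi\|/2$. In the other case it follows from $|J-1|\le C\varepsilon$. □

Fix $\theta=1/(16M)$ and $\theta'=1-\theta$. For any sequence define $\bar X_0=X_0$ and $\bar X_k=\theta'\bar X_{k-1}+\theta X_k$. Put
$$D_k=\Delta\bar z_k,\qquad Y_k=\Delta\bar\lambda_k,\qquad R_k=\bar r_k,\qquad W_k=\bar w_k,$$
with $D_0=Y_0=0$. For $k\ge1$,
$$D_k=\theta(z_k-\bar z_{k-1})=\theta'D_{k-1}+\theta d_k,\qquad Y_k=\theta(\lambda_k-\bar\lambda_{k-1})=\theta'Y_{k-1}+\theta\beta_kr_k.$$
Let $P_k=\langle D_k,Y_k\rangle$ and $Q_k=-\langle\Delta\bar x_k,\Delta\bar\mu_k\rangle$. Since $\bar x=\bar z+R$ and $\bar\mu=\bar\lambda+W$,
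$$P_k+Q_k+\langle D_k,\Delta W_k\rangle+\langle Y_k,\Delta R_k\rangle+\langle\Delta R_k,\Delta W_k\rangle=0. \tag{6}$$

Fix a horizon $N$. Unmarked sums run over $1\le k\le N$.

**LEMMA 2:** *There are $\varepsilon_1>0$, depending only on $\kappa$ and $M$, and a number $S\ge0$ such that*
$$\sum\langle d_k,r_k\rangle+\sum|\langle D_k,Y_{k-1}\rangle|\le CS \tag{7}$$
*and the following holds. If $\chi_k\in[1/4,2M]$ and $c_k\in[1/\kappa-1,M-1]$ have increments at most $\varepsilon_1$ in absolute value, then*
$$\sum\chi_k(P_k+Q_k+T_k)\ge S/C,\quad\text{where }\ T_k=c_k\langle D_k,\Delta Y_k\rangle+(1+c_k)\langle\Delta D_k,\Delta Y_k\rangle. \tag{8}$$

*Proof:* Let $G(i,j)=g(z_i)+g^*(\lambda_j)-\langle z_i,\lambda_j\rangle$. Then $G\ge0$ and $G(i,i)=0$. Extend $G$, $z$ and $\lambda$ by averaging to probability distributions on the indices. For any four distributions,
$$\langle z_p-z_{p'},\lambda_q-\lambda_{q'}\rangle=G(p,q')+G(p',q)-G(p,q)-G(p',q'). \tag{9}$$

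Let $\pi_k$ be the distribution that defines $\bar X_k$. Introduce the nonnegative numbers
$$e_k=\theta^2G(k,k-1),\qquad e_k'=\theta^2G(k-1,k),\qquad v_k=\theta^2G(\pi_k,\pi_k),$$
$$h_k=\theta^2G(k,\pi_{k-1}),\qquad h_k'=\theta^2G(\pi_{k-1},k),\qquad H_k=h_k+h_k',$$
all taken to be zero for $k\le0$. Define $S=\sum(H_k+e_k+e_k')$.

Expanding $\pi_k$ gives $v_k=\theta'^2v_{k-1}+\theta\theta'H_k$. So $v$ is the convolution of $H$ with a geometric kernel of total mass $\theta'/(2-\theta)<1/2$. Since $\chi_{j+l}\le\chi_j+l\varepsilon_1$, for small $\varepsilon_1$ we have
$$\sum v_{k-1}\le S,\qquad\sum\chi_kv_{k-1}\le\tfrac12\sum_{k<N}\chi_kH_k. \tag{10}$$

Identity (9) gives
$$P_k=H_k-v_{k-1},\qquad\theta^2\beta_k\lang d_k,r_k\rangle=e_k+e_k',$$
$$\theta\langle D_k,\Delta\lambda_k\rangle=e_k+h_k'-\theta'h_{k-1}',\qquad\theta\langle d_k,Y_k\rangle=e_k'+h_k-\theta'h_{k-1}.$$
In particular $\sum\chi_kP_k\ge0$. The same argument applied to $(f,x_k,-\mu_k)$ shows that $\sum\chi_kQ_k\ge0$.

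Using $\theta'\Delta Y_k=\theta(\Delta\lambda_k-Y_k)$ and $\theta'\Delta D_k=\theta(d_k-D_k)$, we find
$$\begin{aligned}
I_k&:=\langle D_k,\Delta Y_k\rangle=e_k/\theta'+\Delta h_k'+(\theta/\theta')(v_{k-1}-h_k),\\
I_k'&:=\langle\Delta D_k,Y_k\rangle=e_k'/\theta'+\Delta h_k+(\theta/\theta')(v_{k-1}-h_k').
\end{aligned}$$
Since $\langle D_k,Y_{k-1}\rangle=P_k-I_k$, estimate (7) follows.

Next, $\langle\Delta D_k,\Delta Y_k\rangle=I_k+I_k'-\Delta P_k$, so
$$T_k=(1+2c_k)I_k+(1+c_k)I_k'-(1+c_k)\Delta P_k.$$
Both $1+2c_k$ and $1+c_k$ lie in $[2/\kappa-1,\,2M]$, and $2M\theta/\theta'\le1/4$. Therefore
$$T_k\ge(2/\kappa-1)(e_k+e_k')+c_k\Delta h_k'+(1+c_k)\Delta v_{k-1}-H_k/4.$$
As $c_N\ge-1/2$, summation by parts gives
$$\sum\chi_k\big(c_k\Delta h_k'+(1+c_k)\Delta v_{k-1}\big)\ge-\tfrac12\chi_NH_N-C\varepsilon_1S.$$
Together with (10), this yields
$$\sum\chi_k(P_k+T_k)\ge\sum\chi_k\big(H_k/4+(2/\kappa-1)(e_k+e_k')\big)-C\varepsilon_1S.$$
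Since $\kappa<2$, inequality (8) holds for small $\varepsilon_1$. □

### 3.2. Proof of Proposition 1

Let
$$\Lambda^2=S+\sum\big(\|\Delta D_k\|^2+\|\Delta R_k\|^2\big).$$
We shall bound $\Lambda$ independently of $N$. Constants $K$ may depend on the first iterates, but not on $N$.

Call a sequence indexed by $k\le N$ *controlled* if its $\ell^2$ norm is at most $C\Lambda+K$. Call it *negligible* if that norm is at most $C\varepsilon\Lambda+K$. We use two relations:

- $X_k\approx X_k'$ means that the difference is negligible;
- for scalars, $X_k\simeq X_k'$ means that $\sum|X_k-X_k'|\le C\varepsilon\Lambda^2+K(1+\Lambda)$.

The inner product of a controlled sequence and a negligible one is $\simeq0$.

The identities
$$d_k=D_{k-1}+\Delta D_k/\theta,\qquad r_k=R_{k-1}+\Delta R_k/\theta \tag{11}$$
show that $d_k-D_k$, $r_k-R_k$, $\Delta d_k$, $\Delta r_k$ and $\Delta a_k$ are controlled. So is $\|a_k\|-\|(d_k,r_k)\|$, by (7), because it lies between $0$ and $\sqrt{2\langle d_k,r_k\rangle}$.

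*1. Slowly varying coefficients.* With $q=1-\theta/2$, define for $0\le k\le N$
$$\sigma_k=\max_{0\le j\le N}q^{|j-k|}\|r_j\|,\qquad\tau_k=\max_{0\le j\le N}q^{|j-k|}\|a_j\|,$$
$$\hat\beta_k=\rho(\sigma_k),\qquad\hat\alpha_k=\rho(\tau_k),\qquad c_k=\hat\alpha_k/\hat\beta_k-1.$$
By (2), $\sigma_k\le\tau_k$, so $c_k\in[1/\kappa-1,M-1]$. Both envelopes change by a factor of at most $1/q$ per step. Thus, by (5), the increments of $\hat\alpha_k$, $\hat\beta_k$ and $c_k$ are bounded by $C\varepsilon$.

Since $\theta'<q$, we have $\|R_k\|\le C\sigma_k$ and $\|D_k\|+\|Y_k\|+\|W_k\|\le C\tau_k$. Moreover,
$$0\le\sigma_k-\|r_k\|\le\max_jq^{|j-k|}\|r_j-r_k\|\le\sum_{i=1}^Nq^{|i-k|}\|\Delta r_i\|.$$
By Young's convolution inequality, $\sigma_k-\|r_k\|$ is controlled, and hence so is $\Delta\sigma_k$. The same holds for $\tau_k-\|a_k\|$ and $\Delta\tau_k$.

*2. The averages satisfy almost linear relations.* The error $b_k=Y_k-\hat\beta_kR_k$ obeys
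$$b_k=\theta'b_{k-1}-\theta'(\Delta\hat\beta_k)R_{k-1}+\theta(\beta_k-\hat\beta_k)r_k,\qquad\|b_0\|\le K.$$
By (5), the last two terms have norms at most $C\varepsilon|\Delta\sigma_k|$ and $C\varepsilon(\sigma_k-\|r_k\|)$. Thus $Y_k\approx\hat\beta_kR_k$.

The sequences $W_k+Y_k$ and $D_k+R_k$ satisfy the same averaging recursion, with inputs $\alpha_ka_k$ and $a_k$. The same argument gives $W_k+Y_k\approx\hat\alpha_k(D_k+R_k)$.

Define $U_k=W_k-c_kY_k$. By (5), the products $(\Delta\hat\beta_k)R_{k-1}$, $(\Delta\hat\alpha_k)R_{k-1}$ and $(\Delta\hat\alpha_k)D_{k-1}$ are negligible. Consequently,
$$\begin{gathered}
Y_k\approx\hat\beta_kR_k,\quad U_k\approx\hat\alpha_kD_k,\quad\Delta Y_k\approx\hat\beta_k\Delta R_k,\quad\Delta U_k\approx\hat\alpha_k\Delta D_k,\\
\Delta W_k\approx\hat\alpha_k\Delta D_k+(\hat\alpha_k-\hat\beta_k)\Delta R_k.
\end{gathered} \tag{12}$$

*3. The increment of the energy.* Put $\xi_k=(U_k,R_k)$, $J_k=J(\xi_k)$ and $\chi_k=J_k\hat\alpha_k$. By (12), $\Delta\xi_k$ is controlled. Let $\xi=(U,R)$ be any point of the segment $[\xi_{k-1},\xi_k]$. The following bounds are uniform in the choice of these points.

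We have $\|R\|\le C\sigma_k$ and $\|\xi\|\le C\min\{s(\xi),\tau_k\}$. The differences $R-r_k$ and $U/\hat\alpha_k-d_k$ are controlled. Hence $\|R\|-\sigma_k$ is controlled, and so is
$$m_k=\big|\,\|(U/\hat\alpha_k,R)\|-\tau_k\big|.$$
The equation for $s(\xi)$ and (5) give
$$|s(\xi)-\tau_k|\le m_k+\|U\|\,\Big|\frac1{\rho(s(\xi))}-\frac1{\rho(\tau_k)}\Big|\le m_k+C\varepsilon|s(\xi)-\tau_k|.$$
So $s(\xi)-\tau_k$ is controlled when $\varepsilon$ is small. Lemma 1 and (5) now yield
$$\nabla E(\xi)\approx J_k\big(U,\ \hat\alpha_k\hat\beta_kR\big).$$
Integrating along the segment and using (12), we obtain
$$E(\xi_k)-E(\xi_{k-1})\simeq\chi_k\Big(\langle D_k,\Delta U_k\rangle+\langle Y_k,\Delta R_k\rangle-\frac{\hat\alpha_k}2\|\Delta D_k\|^2-\frac{\hat\beta_k}2\|\Delta R_k\|^2\Big). \tag{13}$$

*4. Summation.* By the definition of $U_k$,
$$\langle D_k,\Delta W_k\rangle=\langle D_k,\Delta U_k\rangle+c_k\langle D_k,\Delta Y_k\rangle+(\Delta c_k)\langle D_k,Y_{k-1}\rangle.$$
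The last term is $\simeq0$ by (7). By (12),
$$\langle\Delta R_k,\Delta W_k\rangle\simeq(1+c_k)\langle\Delta D_k,\Delta Y_k\rangle+(\hat\alpha_k-\hat\beta_k)\|\Delta R_k\|^2.$$
Multiply (6) by $\chi_k$, and substitute these relations and (13):
$$E(\xi_k)-E(\xi_{k-1})+\chi_k\Big(P_k+Q_k+T_k+\frac{\hat\alpha_k}2\|\Delta D_k\|^2+\Big(\hat\alpha_k-\frac{\hat\beta_k}2\Big)\|\Delta R_k\|^2\Big)\simeq0.$$
Here $\hat\alpha_k-\hat\beta_k/2\ge(1-\kappa/2)\hat\alpha_k$. For small $\varepsilon$, Lemma 2 applies to $\chi_k$ and $c_k$. Since $\xi_0=(w_0,r_0)$, summation gives
$$E(\xi_N)+\Lambda^2/C\le C\varepsilon\Lambda^2+K(1+\Lambda).$$

Choose $\varepsilon_0(\kappa,M)$ so small that the first term on the right is absorbed. Then $\Lambda$ and $\xi_N$ are bounded independently of $N$. By (11) and (12), so are $d_N$ and $r_N$. The summability assertion follows from (7) and (11). □

## 4. PENALTIES THAT PRODUCE CYCLES

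Say that $\psi$ *cycles* if the $\psi$-ADMM has a nonconstant periodic orbit for some finite-valued, coercive, polyhedral convex functions $f$ and $g$. For such functions $Z$ is nonempty and bounded.

Building an objective by interpolation along a prescribed cycle is a known device; see [6]. Our cycles are long, and come from a planar differential equation.

### 4.1. A planar system

Let $e_1,e_2,\dots$ be an orthonormal basis. We treat two cases together.

**(A)** We have $n\ge2$, and $\psi$ is even and analytic with $\nabla^2\psi(0)=I$. We work near the origin, where the Hessian is positive definite, and set $\varphi\equiv0$.

**(B)** We have $n\ge3$, and $\psi$ is radial with $\rho\in C^2((0,\infty))$ and $(t\rho(t))'>0$. The function $\varphi(y,u)$ is smooth and even, with compact support in $\{y\ne0\}$.

Let $v_0(y)$ minimize $v\mapsto\psi(ve_1+ye_2)$; in case (B), $v_0=0$. Define $r$, $b$ and $\delta$, as functions of $(y,u)$, by
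$$r=v_0(y)e_1+ye_2+\varphi e_3,\qquad b=\partial_2\psi(r),\qquad\partial_1\psi(r+\delta e_1)=u,$$
on the open set where the last equation is solvable. Then $b$ has the sign of $y$, and $\delta$ has the sign of $u$. Consider the odd vector field
$$\dot y=\delta-\gamma b,\qquad\dot u=-b-\gamma\delta. \tag{14}$$

**PROPOSITION 2:** *Suppose that, for some $\gamma>0$ and $T>0$, a solution of (14) satisfies $(y,u)(t+T)=-(y,u)(t)$ and is injective on $[0,2T)$. In case (B), suppose also that $\rho(\|r\|)>2\rho(\|r+\delta e_1\|)$ on the support of $\varphi$. Then $\psi$ cycles.*

*Proof:* See the appendix. □

To find such solutions, start (14) at $(y_0,0)$ with $y_0>0$, and let $(-y_1,0)$ be the first return to the axis $u=0$. If solutions are unique and $y_1=y_0$, oddness supplies the required periodic solution.

### 4.2. Radial symmetry is necessary

**THEOREM 2:** *Let $n\ge2$, and let $\psi$ be an even real analytic penalty with $\nabla^2\psi(0)$ positive definite. If $\psi(r)$ is not a function of $\langle r,\nabla^2\psi(0)r\rangle$, then $\psi$ cycles.*

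*Proof:* The method commutes with linear changes of variables, so assume $\nabla^2\psi(0)=I$. By analyticity, the Taylor series has a first nonradial homogeneous term $p$. Its degree $m$ is even and at least $4$. Choose a plane on which $p$ is not radial, with orthonormal coordinates $(v,y)$.

First let $\gamma=0$. The Taylor terms of degree less than $m$ form a radial function. For that function, the orbits of (14) are symmetric in both axes, so $y_1=y_0$. Passing to $\psi$ changes $\delta$ and $b$, up to terms of order $m$, by
$$p_v(0,y)-p_v(u,y)\qquad\text{and}\qquad p_y(0,y),$$
respectively.

The linear part of (14) is the rotation $\dot y=u$, $\dot u=-y$. The leading change of $(y^2+u^2)/2$ is found by integrating these perturbations over half of a circular orbit. The perturbation of $b$ contributes nothing, because $p$ is even. Thus
$$\tfrac12(y_1^2-y_0^2)=\Gamma y_0^m+O(y_0^{m+1}),$$
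where
$$\Gamma=\int_{-\pi/2}^{\pi/2}\cos t\,\big[p_v(0,\cos t)-p_v(\sin t,\cos t)\big]\,dt.$$

Write $q(t)=p(\sin t,\cos t)$. Then $p_v(\sin t,\cos t)=mq\sin t+q'\cos t$, and an integration by parts gives
$$\Gamma=L_mq'(0)-\frac{m+2}2\int_{-\pi/2}^{\pi/2}q(t)\sin2t\,dt,\qquad L_m=\int_{-\pi/2}^{\pi/2}\cos^mt\,dt.$$
This linear functional of $q$ vanishes on every $\cos2jt$. On $\sin2jt$ it equals $2jL_m\ne0$ if $j\ge2$. For $j=1$ it equals $2L_m-(m+2)\pi/4$, which is negative because $m\ge4$.

Rotating the coordinates replaces $q$ by $q(\cdot+t_0)$. Since $q$ is nonconstant, $\Gamma$ is a nonzero trigonometric polynomial in $t_0$ with mean zero. Choose $t_0$ so that $\Gamma>0$.

For small $y_0$, the return $y_1$ is defined and continuous for $\gamma\in[0,1]$. At $\gamma=0$ we have $y_1>y_0$. At $\gamma=1$, linearization gives $y_1=e^{-\pi}y_0+o(y_0)<y_0$. Hence $y_1=y_0$ for some $\gamma>0$, and Proposition 2 applies. □

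Thus Theorem 1 is not a consequence of closeness to the quadratic penalty. For example, on $\mathbb R^2$ the penalty $\|r\|^2/2+\eta\,r_1^2r_2^2e^{-\|r\|^2}$ cycles for every sufficiently small $\eta\ne0$.

### 4.3. The factor 2 is sharp

**THEOREM 3:** *Let $n\ge3$, and let $\psi$ be a radial penalty with $\rho\in C^2((0,\infty))$ and $(t\rho(t))'>0$. Assume that either $t\rho(t)\to\infty$, or $\rho'<0$ on $(0,\infty)$. If $\rho(t)>2\rho(s)$ for some $0<t<s$, then $\psi$ cycles.*

*Proof:* Moving $t$ to the right and $s$ to the left, the mean value theorem gives $t_*<s_*$ with
$$\rho(t_*)>2\rho(s_*),\qquad\rho'(t_*)<0,\qquad\rho'(s_*)<0.$$
If $\rho'<0$ everywhere, $t_*$ can be taken arbitrarily small with $s_*$ fixed. Put $u_*=\rho(s_*)\sqrt{s_*^2-t_*^2}$.

In case (B) we have $b=\rho(t)y$ and $\delta=u/\rho(s)$, where
$$t^2=y^2+\varphi^2,\qquad\rho(s)^2(s^2-t^2)=u^2.$$
For fixed $u$, the solution $s$ increases with $t$, because $(s\rho(s))'>0$. When $\gamma=0$, the orbits satisfy
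$$\frac{d}{dy}\frac{u^2}2=-\rho(s)\rho(t)\,y. \tag{15}$$

*1. A closed orbit.* Take $\gamma=0$ and $\varphi=0$, and follow the orbit through $(t_*,u_*)$.

Backwards, it reaches $y=0$. If $t\rho(t)\to\infty$, the field is defined everywhere and $du/dy=-b/\delta$ is bounded on this arc. In the other case, take $t_*$ small. The point is then close to $(0,s_*\rho(s_*))$, where the field crosses the axis transversally.

Forwards, it reaches $u=0$. Otherwise $y\to\infty$ with $0<u\le u_*$. Then $\delta/s=u/(s\rho(s))$ eventually stays below a constant smaller than $1$, so $s=O(y)$. The right side of (15) is then at most $-c/y$ for some $c>0$, which is impossible.

Reflection in the two axes gives a closed clockwise orbit $\mathcal O$ through some point $(y_0,0)$.

For small $\gamma$ and $\varphi$, solutions near $\mathcal O$ are unique and depend continuously on the parameters. Indeed, the field is $C^1$ where $y\ne0$. Near $y=0$ we use $y$ as independent variable, and $du/dy$ is continuous and is Lipschitz in $u$.

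*2. Damping loses amplitude.* The vector $(-b,-\delta)$ is an inward normal to $\mathcal O$. Hence $y_1<y_0$ when $\varphi=0$ and $\gamma=\gamma_0>0$ is small.

*3. The third coordinate gains amplitude.* Let $\varphi$ be a small even bump, positive at $\pm(t_*,u_*)$ and supported close to these points. The inequality required by Proposition 2 holds on its support. There, for fixed $u$, the product $\rho(s)\rho(t)$ strictly decreases with $t$.

Both points are passed while $|y|$ increases. By (15), when $\gamma=0$ the bump makes $|u|$ decrease more slowly, so the solution leaves its support outside $\mathcal O$. Therefore $y_1>y_0$.

For a sufficiently small bump, $y_1<y_0$ still holds at $\gamma_0$. So $y_1=y_0$ for some $\gamma\in(0,\gamma_0)$, and Proposition 2 applies. □

**COROLLARY 2:** *For $n\ge3$, the following radial penalties cycle:*

(i) $\|r\|^p/p$, *for every $1<p<2$;*

(ii) $\sqrt{1+\|r\|^2}-1$, *and the penalty with $\rho(t)=(\arctan t)/t$;*

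(iii) *every penalty with $\rho\in C^2([0,\infty))$, $(t\rho)'>0$ and $0<\rho(\infty)/\rho(0)<1/2$.*

*Proof:* Each satisfies the hypotheses of Theorem 3. □

The second penalty in (ii) is the radial form of the one generated by $\phi=-\ln\cos$ in [9]. Item (iii) shows that the number $1/2$ in Corollary 1 cannot be lowered, however slowly $\rho$ varies.

## 5. FINAL REMARKS

### 5.1. The two hypotheses

When little energy is dissipated, $d_k$ and $r_k$ are almost orthogonal. For a radial penalty, the energy balance then involves only their two lengths. A differential form in two variables has an integrating factor, and this is the role of $J$ in Lemma 1. Theorem 2 shows that without the symmetry a closed path can gain energy.

The number $2$ has a precedent for constant parameters. If $\alpha_k\equiv\alpha$ and $\beta_k\equiv\beta$, the iteration is the Chambolle–Pock method with steps $1/\alpha$ and $\beta$ and extrapolation parameter $\alpha/\beta$. The condition of Banert, Upadhyaya and Giselsson [1] then reads $\beta<2\alpha$. Their result does not cover parameters that change with the residuals.

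### 5.2. Limitations

The constant $\varepsilon_0$ supplied by the proof is small, and we have not computed it. We make no claim that these penalties accelerate the method.

Because $\varepsilon_0$ depends on $M$, the powers $\|r\|^p$ with $p>2$ remain undecided. So does the borderline case $\sup_{t\le s}\rho(t)/\rho(s)=2$. We also do not know whether the alternative $\|(z_k,\lambda_k)\|\to\infty$ in Theorem 1 can occur when $Z$ is unbounded.

## APPENDIX A. FROM CLOSED CURVES TO PERIODIC ITERATES

*Proof of Proposition 2:* All functions of $(y,u)$ are evaluated along the given solution. Define $\zeta$ and $\eta$ by $y=\zeta-\gamma\eta$ and $u=-\gamma\zeta-\eta$. Then $\dot\zeta=\delta$ and $\dot\eta=b$. In particular $\zeta$ is $C^2$.

Put $X=(\zeta,y)$ and $p=(u,\eta)$. The strongly convex quadratic
$$F(\zeta,y)=\frac\gamma2\zeta^2+\frac{(\zeta-y)^2}{2\gamma}$$
satisfies $\nabla F(X)=-p$. The curve $X$ is regular, simple and closed. Hence there is $c>0$ with
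$$\int_{t'}^t\langle p(t')-p(\tau),\dot X(\tau)\rangle\,d\tau\ge2c(t-t')^2\qquad(|t-t'|\le T). \tag{16}$$

*1. Sampling.* Let $N$ be odd, $h=T/N$ and $t_k=kh$, and let $\sigma$ be close to $1$. Define
$$z_k=\frac{\sigma\zeta(t_k)}h e_1,\qquad\omega_k=(-1)^k\varphi(t_k),\qquad r_k=v_0(y(t_k))e_1+y(t_k)e_2+\omega_ke_3,$$
$$x_k=z_k+r_k,\qquad\lambda_k=\frac12\sum_{j=k-N+1}^k\nabla\psi(r_j),\qquad\mu_k=\lambda_{k-1}+\nabla\psi(x_k-z_{k-1}).$$
These sequences change sign when $k$ increases by $N$. Thus $\Delta\lambda_k=\nabla\psi(r_k)$. Also $\lambda_k\perp e_1$.

We shall construct a $2N$-periodic sequence of numbers $f_k$ such that
$$f_j-f_k+\langle\mu_k,x_j-x_k\rangle\ge0\qquad\text{for all }j,k. \tag{17}$$
It suffices to check $1\le|j-k|\le N$.

*2. The first two coordinates.* Let $X^N$ and $p^N$ be the piecewise linear functions whose values at $t_k$ are $(hx_k^{(1)},x_k^{(2)})$ and $(\mu_k^{(1)},h\mu_k^{(2)})$. As $N\to\infty$, they converge uniformly, together with their derivatives, to
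$$(\sigma\zeta,\ y)\qquad\text{and}\qquad\big(\partial_1\psi(r+\sigma\delta e_1),\ \eta\big).$$
The convergence is uniform for $\sigma$ near $1$. Here we use that $\psi$ is $C^2$ near the nonzero vectors $r+\sigma\delta e_1$, and that in case (B) it is even in the third coordinate.

The left side of (16) is a double integral of $-\langle\dot p,\dot X\rangle$ over a triangle. So (16) holds for $X^N$ and $p^N$, with $c$ in place of $2c$, when $N$ is large and $\sigma$ is near $1$. Setting $F_k=-h^{-1}\int_0^{t_k}\langle p^N,\dot X^N\rangle\,dt$, we get
$$F_j-F_k+\sum_{i=1,2}\mu_k^{(i)}\big(x_j^{(i)}-x_k^{(i)}\big)\ge ch(j-k)^2. \tag{18}$$

*3. The third coordinate.* This step is needed only in case (B). On the support of $\varphi(t)$, let
$$H(t)=\tfrac12\rho(\|r\|)-\rho(\|r+\sigma\delta e_1\|).$$
This function is Lipschitz and bounded below by a positive constant, uniformly for $\sigma$ near $1$. Extend it to a $T$-periodic function with the same properties.

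The function $m(t)=\rho(\|r\|)\varphi$ is $C^2$ and $T$-periodic. The sequence $\lambda_k^{(3)}-(-1)^km(t_k+h/2)/2$ has increments $O(h^2)$ and changes sign after $N$ steps. It is therefore $O(h)$. It follows that
$$\mu_k^{(3)}=-H(t_k)\omega_k+O(h).$$

Put $G_k=\int_0^{t_k}H\varphi\dot\varphi\,dt$. Then $G_j-G_k=H(t_k)(\omega_j^2-\omega_k^2)/2+O(h^2(j-k)^2)$. With $K$ denoting constants independent of $N$,
$$\begin{aligned}
G_j-G_k+\mu_k^{(3)}(\omega_j-\omega_k)&\ge\tfrac12H(t_k)(\omega_j-\omega_k)^2-Kh|\omega_j-\omega_k|-Kh^2(j-k)^2\\
&\ge-Kh^2(j-k)^2.
\end{aligned} \tag{19}$$
In case (A), put $G_k=0$.

*4. Periodicity.* Let $f_k=F_k+G_k$. The number $h(f_{2N}-f_0)$ is continuous in $\sigma$, and converges as $N\to\infty$ to
$$-\int_0^{2T}\big(\sigma\delta\,\partial_1\psi(r+\sigma\delta e_1)+\eta\dot y\big)\,dt.$$
This limit vanishes at $\sigma=1$, where it is the integral of $dF$ around a closed curve. It is strictly decreasing in $\sigma$, because $\psi$ is strictly convex and $\partial_1\psi(r)=0$.

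For large odd $N$ we can therefore choose $\sigma$, as close to $1$ as required, with $f_{2N}=f_0$. Then $f_k$ is periodic, and (18) and (19) give (17).

*5. Interpolation.* Define
$$f(x)=\max\Big\{\max_k\big(f_k-\langle\mu_k,x-x_k\rangle\big),\ \|x\|_\infty-L\Big\},$$
$$g(z)=\max\Big\{\max_k\langle\lambda_k,z\rangle,\ \|z\|_\infty-L\Big\}.$$
For large $L$, inequality (17) and the relations $\langle\lambda_k,z_j\rangle=0$ show that the $k$-th affine pieces are active at $x_k$ and $z_k$. Their slopes are therefore subgradients ([14], Sect. 23), and (1) holds. Thus $(x_k,z_k,\lambda_k)$ is a nonconstant periodic orbit of the $\psi$-ADMM. □

## REFERENCES

1. S. BANERT, M. UPADHYAYA and P. GISELSSON, The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. Preprint (2023).
2. D. BERTSEKAS, *Constrained Optimization and Lagrange Multiplier Methods*. Academic Press (1982).
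3. S. BOYD, N. PARIKH, E. CHU, B. PELEATO and J. ECKSTEIN, Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.* **3** (2011) 1–122.
4. M.N. BÙI and P.L. COMBETTES, Warped proximal iterations for monotone inclusions. *J. Math. Anal. Appl.* **491** (2020) 124315.
5. D. GABAY and B. MERCIER, A dual algorithm for the solution of nonlinear variational problems via finite element approximation. *Comput. Math. Appl.* **2** (1976) 17–40.
6. B. GOUJAUD, A. TAYLOR and A. DIEULEVEUT, Provable non-accelerations of the heavy-ball method. Preprint (2023).
7. B.S. HE, H. YANG and S.L. WANG, Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *J. Optim. Theory Appl.* **106** (2000) 337–356.
8. B.S. HE and X. YUAN, On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numer. Math.* **130** (2015) 567–577.
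9. C. HUMES Jr. and P.J. DA SILVA E SILVA, Strict convex regularizations, proximal points and augmented Lagrangians. *RAIRO Oper. Res.* **34** (2000) 283–303.
10. E. LAUDE and P. PATRINOS, Anisotropic proximal point algorithm. arXiv:2312.09834.
11. L. LESSARD, B. RECHT and A. PACKARD, Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **26** (2016) 57–95.
12. S. MA, L. XIAO and R. ZHAO, Bregman Douglas–Rachford splitting method. Preprint (2025).
13. K.A. OIKONOMIDIS, A. BODARD, E. LAUDE and P. PATRINOS, Global convergence analysis of the power proximal point and augmented Lagrangian method. arXiv:2312.12205.
14. R.T. ROCKAFELLAR, *Convex Analysis*. Princeton University Press (1970).
15. H. WANG and A. BANERJEE, Bregman alternating direction method of multipliers. *Adv. Neural Inf. Process. Syst.* **27** (2014).
16. When does BDRS converge? Counterexamples and convergence theorems for matrix scaling and optimal transport. arXiv:2612.15340.
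17. G. ZAMES and P.L. FALB, Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **6** (1968) 89–108.
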